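\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ka}{k_{\alpha,\infty}}
\DeclareMathOperator{\Tr}{Tr}

\title{\bf A Short Proof of Fast Rates for Nonlinear Meta-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When $N$ regression tasks share a low-dimensional subspace of a reproducing kernel Hilbert space, this subspace can be estimated at a rate that improves with $N$, as shown by Meunier, Li, Gretton and Kpotufe. Their proof combines high-probability bounds for kernel ridge regression, noncommutative concentration and a truncation argument. We give a short proof of their pre-training theorem that uses none of the three. The variance is controlled by showing that the ridge estimator is sub-Gaussian in the RKHS norm, and the bias, in the difficult regime, by a scalar recursion. The resulting bound has no logarithmic factors, and the sample size required per task does not depend on $N$. It contains a second-order term that the original proof discards under a condition absent from the original statement. Under that condition we recover the original bound; without it, we show that the original bound is false and the term is necessary.
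\end{abstract}

\section{Introduction}

In meta-learning, data from many related tasks are used to learn a representation that makes a new task easier. A standard model posits source regression functions $f_1,\dots,f_N$ and a target regression function $f_T$, all lying in one unknown subspace of dimension $s$. If this subspace can be estimated well enough from the source tasks, the target task becomes an $s$-dimensional linear regression.

\citet{mlgk} carried out this program when the ambient space is a \emph{reproducing kernel Hilbert space} (RKHS), so that the representation is nonlinear in the input. They fit two independent ridge estimators to each task, each on $n$ points with regularization $\la$, and average the outer products of these pairs. Their central result, the \emph{pre-training theorem}, bounds the distance from this average to $\frac1N\sum_i f_i\otimes f_i$. The difficulty is that averaging does not reduce bias, so $\la$ has to be much smaller than one would choose for a single task.

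The original proof starts from a high-probability error bound for ridge regression \citep[Theorem 16]{fs}, which rests on the noncommutative Bernstein inequality. That bound holds only for a limited range of confidence levels. Each outer product is therefore truncated to a good event and recentered, the bad events are treated separately, and a union bound is taken over the tasks. Noncommutative concentration is then used again for the bias.

In the present work, we replace these steps by two elementary facts. First, the ridge estimator is sub-Gaussian around its population version \emph{at every confidence level}, at the scale $\sqrt\nu$, where
\[
\nu \doteq \frac{1}{n\la^{1+p}}
\]
and $p$ measures the eigenvalue decay (Lemma~\ref{lma:subg}). The outer products can then be averaged as they are. Second, the bias depends only on the \emph{expected} inverse of the regularized empirical covariance, whose norm obeys a scalar recursion as the observations are added one at a time (Lemma~\ref{lma:inverse}). The only results imported into our proof of the pre-training theorem are Hoeffding's lemma and Bernstein's inequality for vectors in a Hilbert space.

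We obtain an error of order $(\sqrt\nu+\nu)/\sqrt N+\la^r$, where $r$ is the smoothness of the source tasks (Theorem~\ref{th:pre}). The statement in \citet{mlgk} has no term $\nu/\sqrt N$. Their proof produces such a term and removes it in the last step, by assuming a condition stronger than $\nu\le1$ that is not among the hypotheses. For $\nu\le 1$ our bound implies theirs. In general the term cannot be removed (Proposition~\ref{prop:lower}), and Remark~\ref{rem:compare} gives the exact comparison. For completeness, we also give short proofs of the two remaining steps, from pre-training to the risk on the target task.

\subsection*{Related Work}

We begin with the \emph{linear setting}. Averaging outer products of two independent per-task statistics goes back to \citet{kong}. \citet{niu} analyze an estimator of this type and show that the minimax rate has a second term, which dominates when each task has few samples; \citet{cck} sharpen the dependence of the two terms on the geometry of the tasks. The term $\nu/\sqrt N$ is a kernel analogue of that second term. In the \emph{nonlinear setting}, the model, the estimator, the assumptions and the bias--variance decomposition used here are all due to \citet{mlgk}, whose arXiv version we follow. We know of no other proof of their theorem.

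We next turn to the analysis of \emph{ridge regression}. The work closest in spirit is that of \citet{mr}, who avoid matrix concentration by bounding expectations through exchangeability. Their bounds are effective when $n\la\gtrsim1$, whereas we also need smaller values of $\la$. Our recursion combines two classical ideas: the variational inequality for parallel sums \citep{ad}, which appears in Kalman filtering as the Joseph form of the covariance update, and the mean-square contraction behind the randomized Kaczmarz method \citep{sv}. The Gaussian linearization we apply to the noise is taken from \citet{hkz12}. The Hilbert--Schmidt estimate~\eqref{eq:delta} is standard since \citet{cdv}, and its use for the bias when $r>1/2$ follows \citet{mlgk}. Our treatment of the target task conditions on the inputs, as in \citet{hkz14}, and our proof of the $\sin$-$\Theta$ bound is folklore.

\section{Background \& Notations}

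{\bf Function Spaces \& Basic Operators.} Throughout, $\cH$ is a separable RKHS on $\cX$ whose kernel $K$ is measurable and bounded by $\kappa^2$, and $\phi(x)\doteq K(x,\cdot)$. We write $\|\cdot\|$ for both the norm of $\cH$ and the operator norm, $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm, and $\preceq$ for the positive semidefinite order. We set $g\otimes f\doteq\langle f,\cdot\rangle g$, and $A_\la\doteq A+\la I$ for an operator $A$. A distribution $\mu$ on $\cX\times\R$ has covariance operator $\Sigma\doteq\E[\phi(X)\otimes\phi(X)]$, regression function $f\doteq\E[Y\mid X=\cdot\,]$, and excess risk $\cE_\mu(g)\doteq\|g-f\|_{L_2(\mu)}$.

\smallskip\noindent
{\bf Kernel Ridge Regression \& Regularization.} Given an i.i.d.\ sample $(x_j,y_j)_{j=1}^n$, let $\Phi:\R^n\to\cH$ have columns $\phi(x_j)$, and let $\hat\Sigma\doteq\frac1n\Phi\Phi^*$ and $\eps_j\doteq y_j-f(x_j)$. The minimizer of $\frac1n\sum_j(y_j-g(x_j))^2+\la\|g\|^2$ over $g \in \cH$ and, for $f\in\cH$, its population version are
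\[
\hat f\doteq\tfrac1n\hat\Sigma_\la^{-1}\Phi y,\qquad f_\la\doteq f-\la\Sigma_\la^{-1}f .
\]
The \emph{hat matrix} $G\doteq\frac1n\Phi^*\hat\Sigma_\la^{-1}\Phi\in\R^{n\times n}$ has the same nonzero eigenvalues as $\hat\Sigma\hat\Sigma_\la^{-1}$. Thus
\begin{equation}\label{eq:hat}
0\preceq G\preceq I,\qquad \Tr G=\Tr(\hat\Sigma\hat\Sigma_\la^{-1}),\qquad
\big\|\tfrac1n\hat\Sigma_\la^{-1/2}\Phi u\big\|^2=\tfrac1n\,u^\top Gu\quad\text{for }u\in\R^n .
\end{equation}

\section{Nonlinear Meta-learning}

\subsection{Population Set-up}

There are $N$ source distributions $\mu_i$, $i\in[N]\doteq\{1,\dots,N\}$, and a target distribution $\mu_T$, with regression functions $f_i$ and $f_T$.

\begin{assumption}\label{a:meta}
The functions $f_1,\dots,f_N,f_T$ lie in a subspace $\cH_s\subseteq\cH$ of dimension $s\ge1$.
\end{assumption}

\begin{assumption}\label{a:rich}
The functions $f_1,\dots,f_N$ span $\cH_s$.
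\end{assumption}

Let $P$ be the orthogonal projection onto $\cH_s$. The operator $C_N\doteq\frac1N\sum_i f_i\otimes f_i$ then has range $\cH_s$, and we write $\gamma_s$ for its smallest nonzero eigenvalue.

\subsection{Learning Set-up}

{\bf Source tasks - pre-training.} Each source task supplies $2n$ i.i.d.\ observations, and the samples of different tasks are independent. Let $\hat f_i$ and $\hat f_i'$ be the ridge estimators with parameter $\la$ fitted to the two halves of sample $i$, and let
\[
\hat C\doteq\frac1N\sum_{i=1}^N\hat f_i'\otimes\hat f_i .
\]
The estimated subspace $\hat\cH_s$ is spanned by the top $s$ right singular vectors $\hat v_1,\dots,\hat v_s$ of $\hat C$. Its orthogonal projection is $\hat P$, and $\hat P_\perp\doteq I-\hat P$.

\smallskip\noindent
{\bf Target task - inference.} From an independent sample of $n_T$ points drawn from $\mu_T$, one computes the ridge estimator $\hat f_T$ over $\hat\cH_s$, with parameter $\la_*$.

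\section{Main Results}

\subsection{Regularity Assumptions}

We keep the assumptions of \citet{mlgk}. Let $\la_{i,1}\ge\la_{i,2}\ge\cdots$ be the nonzero eigenvalues of the covariance operator $\Sigma_i$ of task $i$, with $\cH$-orthonormal eigenvectors $\sqrt{\la_{i,j}}\,e_{i,j}$. The first three conditions are required for every $i\in[N]$, with common constants.

\begin{assumption}\label{a:evd}
For some $c>0$ and $p\in(0,1]$, we have $\la_{i,j}\le cj^{-1/p}$ for all $j$.
\end{assumption}

\begin{assumption}\label{a:emb}
For some $\alpha\in[p,1]$ and $\ka>0$, we have $\sum_j\la_{i,j}^\alpha e_{i,j}^2(X)\le\ka^2$ almost surely under $\mu_i$.
\end{assumption}

\begin{assumption}\label{a:src}
For some $r\in[0,1]$ and $R\ge0$, we have $f_i=\Sigma_i^rg_i$ with $\|g_i\|\le R$.
\end{assumption}

\begin{assumption}\label{a:bdd}
In every task, the target included, $|Y|\le Y_\infty$ almost surely.
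\end{assumption}

We put $D\doteq c^p/(1-p)$ if $p<1$, and $D\doteq\kappa^2$ if $p=1$. The number $D$ enters only through the bound $\Tr(\Sigma_i\Sigma_{i,\la}^{-1})\le D\la^{-p}$ of Lemma~\ref{lma:aux}.

\subsection{Main Theorems}

The first two results reduce the target risk to the error of $\hat C$.

\begin{theorem}[Inference]\label{th:inf}
Let Assumptions~\ref{a:meta} and~\ref{a:bdd} hold, let $\tau,\la_*>0$, and suppose $n_T\ge6\kappa^2\la_*^{-1}(\tau+\log s)$. Given the source data, with probability at least $1-2e^{-\tau}$,
\[
\cE_{\mu_T}(\hat f_T)\le C_0\left(\sqrt{\frac{s+\tau}{n_T}}+\sqrt{\la_*}+\|\hat P_\perp P\|\right),
\]
where $C_0$ depends only on $Y_\infty$, $\|f_T\|$ and $\kappa$.
\end{theorem}

\begin{prop}[$\sin$-$\Theta$ bound]\label{prop:wedin}
Under Assumptions~\ref{a:meta} and~\ref{a:rich}, $\|\hat P_\perp P\|\le2\gamma_s^{-1}\|\hat C-C_N\|$.
\end{prop}

We now state the main theorem. Set $\beta\doteq\alpha$ if $r\le1/2$, and $\beta\doteq1+p$ if $r>1/2$.

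\begin{theorem}[Pre-training]\label{th:pre}
Let Assumptions~\ref{a:evd}--\ref{a:bdd} hold. There are constants $c_0\ge1$, depending only on $\ka,D,\kappa$, and $C_1$, depending only on $Y_\infty,R,\kappa,D,p$, with the following property. Let $0<\la\le1$ and $\log2\le\tau\le N$, and suppose that either
\begin{align}
n&\ge c_0\log(e/\la)\,\la^{-\beta},\qquad\text{or}\label{eq:n1}\\
n&\ge 2c_0\log(nN)\big(1+p\log(1/\la)\big)\,\la^{-\beta}\quad\text{and}\quad nN\ge2.\label{eq:n2}
\end{align}
Then, with $\nu=1/(n\la^{1+p})$ and with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:main}
\|\hat C-C_N\|_{HS}\le C_1\left(\sqrt{\frac\tau N}\,\big(\sqrt\nu+\nu\big)+\la^r\right).
\end{equation}
\end{theorem}

Condition~\eqref{eq:n2} is the one imposed by \citet{mlgk}, while condition~\eqref{eq:n1} does not involve $N$. The next result shows that the term $\nu/\sqrt N$ is of the right order.

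\begin{prop}[The second-order term is necessary]\label{prop:lower}
Let $0<p<\alpha\le1$ and $r\in[0,1]$. There are a kernel, a distribution $\mu$ and a constant $c_2>0$ such that Assumptions~\ref{a:meta}--\ref{a:bdd} hold with $s=\gamma_s=1$ when every task equals $\mu$, and:
\begin{itemize}
\item[(i)] if $0<\la\le1$ and $n\ge\ka^2\la^{-\alpha}$, then $\P\big(\|\hat C-C_N\|_{HS}\ge c_2\nu/\sqrt N\big)\ge c_2$ for every $N$;
\item[(ii)] if $(\alpha,p,r)=(\frac12,\frac14,\frac18)$, $N=n^2$ and $\la=(\log^3(nN)/n)^2$, then for any fixed $n_T$ and $\la_*$ we have $\liminf_{n\to\infty}\P\big(\cE_{\mu_T}(\hat f_T)\ge c_2\big)\ge c_2$.
\end{itemize}
\end{prop}

\begin{rem}[Comparison with the original statement]\label{rem:compare}
Theorem 2 of \citet{mlgk} asserts that under~\eqref{eq:n2}, with probability $1-2e^{-\tau}-o((nN)^{-10})$,
\begin{equation}\label{eq:orig}
\|\hat C-C_N\|_{HS}\lesssim\log(nN)\sqrt{\frac{\tau\nu}{N}}\sqrt{1+\frac1{n\la^{\alpha-p}}}+\la^r ,
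\end{equation}
where the constant obtained in their proof depends on $D$, as ours does. That proof assumes in addition that $12\log(nN)\sqrt{\nu(1+1/(n\la^{\alpha-p}))}\le1$.

If $\nu\le\max\{1,\log^2(nN)\}$, then \eqref{eq:main} implies \eqref{eq:orig}. This includes every case covered by the original proof, and every case with $r>1/2$. More generally, \eqref{eq:main} implies \eqref{eq:orig} whenever $\nu\sqrt{\tau/N}$ is at most a constant times the right side of \eqref{eq:orig}. If instead their ratio tends to infinity, and $p<\alpha$, then Proposition~\ref{prop:lower}(i) shows that \eqref{eq:orig} fails for any fixed $\tau$ with $2e^{-\tau}<c_2$. For example, the parameters in part (ii) satisfy \eqref{eq:n2} for large $n$. Up to logarithms, the right side of \eqref{eq:orig} is then $n^{-1/4}$, whereas $\nu/\sqrt N$ is $n^{1/2}$.
\end{rem}

Putting the three upper bounds together gives rates for the target task.

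\begin{corollary}\label{cor}
Let Assumptions~\ref{a:meta}--\ref{a:bdd} and the conditions of Theorem~\ref{th:pre} hold with $\tau\ge1$, and take $\la_*=12\kappa^2\max\{\log s,\tau\}/n_T$. If
\begin{equation}\label{eq:lam}
\la\ge\max\Big\{(nN)^{-\frac1{2r+1+p}},\ (n\sqrt N)^{-\frac1{r+1+p}}\Big\},
\end{equation}
then with probability at least $1-4e^{-\tau}$,
\[
\cE_{\mu_T}(\hat f_T)\le C_2\sqrt\tau\left(\sqrt{\frac s{n_T}}+\frac{\la^r}{\gamma_s}\right),
\]
where $C_2$ depends only on $C_0$, $C_1$ and $\kappa$. Condition~\eqref{eq:lam} holds in both of the following regimes.

A. {\bf Small number of tasks:} $N\le n^{\frac{2r}{1+p}}$ and $\la\ge(nN)^{-\frac1{2r+1+p}}$.

B. {\bf Large number of tasks:} $N\ge n^{\frac{2(r+1+p)}\beta-2}$ and $\la\ge n^{-\frac1\beta}$.
\end{corollary}

\begin{rem}[Range of the original rates]
With the choices of $\la$ in Corollary 1 of \citet{mlgk}, regimes A and B give the rates stated there, namely $(nN)^{-r/(2r+1+p)}$ and $n^{-r/\beta}$ up to logarithms. For $r>1/2$ the two regimes cover every $N$. For $r\le1/2$ there is a window between them, where we obtain only the slower rate $(n\sqrt N)^{-r/(r+1+p)}$, up to logarithms. We do not claim that this rate is optimal. The original rates, however, cannot hold throughout the window: Proposition~\ref{prop:lower}(ii), with $\tau$ and then $n_T$ chosen large, contradicts case B.1 of that corollary.
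\end{rem}

\begin{rem}[Regime $N\gtrsim\exp(n)$]
For exponentially many tasks, \citet{mlgk} obtain the rate $n^{-r/2}$ and ask whether it can be improved. The choice $\la=(\log^2(n)/n)^{1/\beta}$ satisfies~\eqref{eq:n1} for large $n$, whatever the value of $N$. Hence the rate $(\log^2(n)/n)^{r/\beta}$ holds throughout regime B, with no upper limit on $N$.
\end{rem}

\section{Analysis Outline}

We bound $\hat C-\E\hat C$ and $\E\hat C-C_N$ separately. Both bounds reduce to a single task, for which
\begin{equation}\label{eq:decomp}
\hat f=f-b+w,\qquad b\doteq\la\hat\Sigma_\la^{-1}f,\qquad w\doteq\tfrac1n\hat\Sigma_\la^{-1}\Phi\eps .
\end{equation}

$\bullet$ For the variance, we never need $\hat\Sigma_\la$ to be comparable to $\Sigma_\la$. The vector $b$ is no longer than $f$, so only deviations of bounded size matter, and in that range Bernstein's inequality is already sub-Gaussian. The vector $w$ is controlled by the trace of the hat matrix, which is at most the effective dimension plus an average of i.i.d.\ scalars. Thus $\hat f-f_\la$ is sub-Gaussian, the outer products are sub-exponential, and Bernstein's inequality across tasks applies directly.

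$\bullet$ For the bias we need only $\E b=\la\,\E[\hat\Sigma_\la^{-1}]f$. When $r>1/2$, the tail bound already proved for the variance suffices. When $r\le1/2$, the sample may be too small for that bound to be useful, and we use instead
\[
(S+A)^{-1}\preceq(I-\eta A)S^{-1}(I-\eta A)+\eta^2A ,
\]
where $S$ collects the past observations and $A$ is a new one. The right side is linear in $S^{-1}$ and quadratic in $A$, so its expectation is easy to bound, and one gets a recursion for the single number $\|\E S^{-1}\|$.

\section{Conclusion}

The pre-training guarantee for nonlinear meta-learning follows from a moment bound for one ridge estimator and a recursion for its mean. This removes the truncation, the union bound and the noncommutative concentration from the proof, and the logarithms from the bound. It also identifies the second-order term that the statement must contain. The best target rate for $r\le1/2$ and an intermediate number of tasks remains to be determined.

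\appendix
\section*{Appendix}

Section~\ref{sec:proofs} contains the proofs, in the order of the statements. The proof of the main theorem, in Section~\ref{sec:pre}, can be read on its own. Section~\ref{sec:aux} records standard consequences of the assumptions, and Section~\ref{sec:conc} the concentration inequalities.

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:inf}}

Condition on the source data and write $n,\la$ for $n_T,\la_*$. The space $\hat\cH_s$ is an RKHS with feature map $\psi\doteq\hat P\phi$. In this proof, $\Sigma,\hat\Sigma,\Phi$ and $G$ refer to the target task in that space.

We claim that $\Sigma\preceq6\hat\Sigma_\la$ with probability at least $1-e^{-\tau}$. This is immediate if $\la\ge\kappa^2$. Otherwise, the matrices $\Sigma_\la^{-1/2}(\psi(x_j)\otimes\psi(x_j)+\la I)\Sigma_\la^{-1/2}$ have mean $I$ and norm at most $M\doteq2\kappa^2/\la$. Since $n/M\ge3(\tau+\log s)$, the claim follows from Theorem~\ref{th:chernoff} with $\delta=5/6$.

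Let $\eps_j=y_j-f_T(x_j)$. As $\Tr G\le s$, Lemma~\ref{lma:quad} and Markov's inequality give $\eps^\top G\eps\le Y_\infty^2(2s+4\tau)$ with probability at least $1-e^{-\tau}$.

Put $g\doteq\hat Pf_T$. The function $f_T-g=\hat P_\perp Pf_T$ is bounded everywhere by $\rho\doteq\kappa\|f_T\|\|\hat P_\perp P\|$. If $u\in\R^n$ lists its values at the inputs, then $y=\Phi^*g+u+\eps$, and so
\[
\hat\Sigma_\la^{1/2}(\hat f_T-g)=\tfrac1n\hat\Sigma_\la^{-1/2}\Phi(\eps+u)-\la\hat\Sigma_\la^{-1/2}g .
\]
On the two events above, \eqref{eq:hat} gives
\[
\cE_{\mu_T}(\hat f_T)\le\rho+\|\Sigma^{1/2}(\hat f_T-g)\|
\le\rho+\sqrt6\left(Y_\infty\sqrt{\frac{2s+4\tau}n}+\rho+\sqrt\la\,\|f_T\|\right).\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:wedin}}

The norm $\|\hat C\hat P_\perp\|$ is the $(s+1)$-st singular value of $\hat C$. It is at most $\|\hat C-C_N\|$, because $C_N$ has rank $s$. Also $\|C_Ng\|\ge\gamma_s\|Pg\|$ for every $g \in \cH$. Hence
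\[
\gamma_s\|\hat P_\perp P\|=\gamma_s\|P\hat P_\perp\|\le\|C_N\hat P_\perp\|\le\|\hat C\hat P_\perp\|+\|\hat C-C_N\|\le2\|\hat C-C_N\|.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{th:pre}}\label{sec:pre}

We first study one source task and omit its index. As in Lemma~\ref{lma:aux}, let $z(x)=\Sigma_\la^{-1/2}\phi(x)$, $\cN=\Tr(\Sigma\Sigma_\la^{-1})$ and $F=R\max\{1,\kappa^2\}$. Throughout, $0<\la\le1$, and $C$ denotes a constant depending only on $Y_\infty,R,\kappa,D$, which may change from line to line.

\begin{lemma}[Ridge regression is sub-Gaussian]\label{lma:subg}
If $n\ge\ka^2\la^{-\alpha}$, then $(\E\|\hat f-f_\la\|^m)^{1/m}\le C\sqrt{m\nu}$ for all $m\ge2$.
\end{lemma}

\begin{proof}
By \eqref{eq:decomp}, $\hat f-f_\la=w-(b-\la\Sigma_\la^{-1}f)$. We bound the tails of the two terms.

\emph{Inputs.} With $\Delta\doteq\Sigma_\la^{-1}(\Sigma-\hat\Sigma)$, the resolvent identity reads
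\begin{equation}\label{eq:b}
b-\la\Sigma_\la^{-1}f=\Delta b .
\end{equation}
The operator $-\Delta$ is a centered average of $n$ copies of $Z=(\Sigma_\la^{-1}\phi(X))\otimes\phi(X)$, which satisfies $\|Z\|_{HS}\le\kappa^2/\la$ and $\E\|Z\|_{HS}^2\le\kappa^2\cN/\la\le\kappa^2D\la^{-1-p}$. With $c_1\doteq8\kappa^2(D+1)$, Theorem~\ref{th:bern} gives
\begin{equation}\label{eq:delta}
\P(\|\Delta\|_{HS}\ge t)\le2\exp\Big(-\frac{t^2}{c_1\nu}\Big)\qquad\text{for }0<t\le2 .
\end{equation}
Both $b$ and $\la\Sigma_\la^{-1}f$ have norm at most $F$, so $\|\Delta b\|\le F\min\{\|\Delta\|,2\}$. Therefore $\P(\|\Delta b\|>Ft)\le2e^{-t^2/(c_1\nu)}$ for \emph{all} $t>0$.

\emph{Noise.} Insert $I=\Sigma\Sigma_\la^{-1}+\la\Sigma_\la^{-1}$ in the trace in \eqref{eq:hat}. Since $\hat\Sigma\hat\Sigma_\la^{-1}\preceq I$ and $\la\hat\Sigma\hat\Sigma_\la^{-1}\preceq\hat\Sigma$,
\[
\Tr G\le\Tr(\Sigma\Sigma_\la^{-1})+\Tr(\hat\Sigma\Sigma_\la^{-1})=\cN+\frac1n\sum_{j=1}^n\|z(x_j)\|^2 .
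\]
Here $\|z(x_j)\|^2\le\ka^2\la^{-\alpha}\le n$, and $e^{t/2}\le1+t$ on $[0,1]$. Also $n\la\|w\|^2\le\eps^\top G\eps$ by \eqref{eq:hat}. Lemma~\ref{lma:quad} now yields
\[
\E\exp\Big(\frac{n\la\|w\|^2}{4Y_\infty^2}\Big)\le\E e^{\Tr G/2}\le e^{\cN/2}\Big(1+\frac\cN n\Big)^n\le e^{2\cN}.
\]
Since $\cN\le D\la^{-p}$ and $1\le\la^{-p}$, Markov's inequality gives $\P(\|w\|^2>4Y_\infty^2(2D+t)\nu)\le e^{-t}$ for all $t>0$. Integrating the two tail bounds proves the lemma.
\end{proof}

\begin{lemma}[Expected inverse]\label{lma:inverse}
Let $A_1,\dots,A_n$ be independent self-adjoint operators with $\E A_j=I$ and $aI\preceq A_j\preceq MI$, where $0<a\le1\le M$. Put $S_k\doteq A_1+\dots+A_k$. If $n\ge2M\log(M/a)$, then $\|\E S_n^{-1}\|\le4/n$.
\end{lemma}

\begin{proof}
Fix $1\le k<n$, and write $S=S_k$ and $A=A_{k+1}$. For a vector $u$, let $h=(S+A)^{-1}u$. For every $\eta\in\R$, completing two squares gives
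\begin{align*}
\langle u,(S+A)^{-1}u\rangle
&=\big[2\langle(I-\eta A)u,h\rangle-\langle h,Sh\rangle\big]+\big[2\eta\langle Au,h\rangle-\langle h,Ah\rangle\big]\\
&\le\langle(I-\eta A)u,S^{-1}(I-\eta A)u\rangle+\eta^2\langle u,Au\rangle .
\end{align*}
Let $t_k\doteq1/\|\E S_k^{-1}\|$ and choose $\eta=1/(M+t_k)$. Take expectations, first over $S$ and then over $A$, using $\E A^2\preceq M\,\E A=MI$:
\[
\frac1{t_{k+1}}\le\frac{1-2\eta+\eta^2M}{t_k}+\eta^2=\frac{1-\eta}{t_k}.
\]
Thus $t_{k+1}\ge e^\eta t_k$, so $t_k+M\log t_k$ increases at each step by at least $\eta t_k+M\eta=1$. Since $t_1\ge a$, we get $t_n+M\log t_n\ge n-1+M\log a$. Finally, $M\log t_n\le M\log M+t_n-M$, and so $2t_n\ge n-M\log(M/a)\ge n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pre}]
We take $c_0\ge\max\{1,\ka^2\}$, so that Lemma~\ref{lma:subg} applies under either \eqref{eq:n1} or \eqref{eq:n2}.

\textbf{Variance.} Let $h_i=\hat f_i-f_{i,\la}$ and $h_i'=\hat f_i'-f_{i,\la}$. Then $\hat C-\E\hat C$ is the centered average of the independent operators
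\[
Z_i=h_i'\otimes f_{i,\la}+f_{i,\la}\otimes h_i+h_i'\otimes h_i .
\]
As $\|f_{i,\la}\|\le F$ and $h_i,h_i'$ are independent, Lemma~\ref{lma:subg} gives $(\E\|Z_i\|_{HS}^m)^{1/m}\le Cm(\sqrt\nu+\nu)$. Because $m^m\le e^mm!$, this implies $\E\|Z_i\|_{HS}^m\le m!B^m$ with $B=eC(\sqrt\nu+\nu)$. Apply Theorem~\ref{th:bern} with $\sigma^2=2B^2$ and $t=8B\sqrt{\tau/N}\le8B$. With probability at least $1-2e^{-\tau}$,
\[
\|\hat C-\E\hat C\|_{HS}\le8B\sqrt{\tau/N}.
\]

\textbf{Bias.} By independence of the two halves, $\E\hat C=\frac1N\sum_i\E\hat f_i\otimes\E\hat f_i$. Moreover $\E\hat f_i=\E[f_i-b_i]$ has norm at most $F$. Hence
\begin{equation}\label{eq:bias}
\|\E\hat C-C_N\|_{HS}\le2F\max_i\|\E b_i\| .
\end{equation}
Assume \eqref{eq:n1}. We show that $\|\E b\|\le C\la^r$ for each task, which proves \eqref{eq:main}.

--- If $r\le1/2$, apply Lemma~\ref{lma:inverse} to $A_j=z(x_j)\otimes z(x_j)+\la\Sigma_\la^{-1}$, with $a=\la/(1+\kappa^2)$ and $M=(1+\ka^2)\la^{-\alpha}$. Since $M/a\le(1+\ka^2)(1+\kappa^2)\la^{-2}$, its hypothesis follows from \eqref{eq:n1} once $c_0$ is large in terms of $\ka$ and $\kappa$. As $\hat\Sigma_\la^{-1}=n\Sigma_\la^{-1/2}S_n^{-1}\Sigma_\la^{-1/2}$,
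\[
\|\E b\|\le4\la\,\|\Sigma_\la^{-1/2}\|\,\|\Sigma_\la^{-1/2}f\|\le4R\la^r .
\]

--- If $r>1/2$, then \eqref{eq:n1} says that $1/\nu\ge c_0\log(e/\la)$. For $c_0\ge4c_1$, \eqref{eq:delta} gives $\P(\|\Delta\|\ge1/2)\le\la$. When $\|\Delta\|\le1/2$, \eqref{eq:b} gives $\|b\|\le2\la\|\Sigma_\la^{-1}f\|\le2R\la^r$. Hence $\E\|b\|\le2R\la^r+F\la\le(2R+F)\la^r$.

Finally, assume \eqref{eq:n2}. If $p\log(nN)\ge1$, then \eqref{eq:n1} holds as well. Otherwise $\nu/N\ge1/(nN)>e^{-1/p}$. The right side of \eqref{eq:bias} is then at most $2F^2\le2F^2e^{1/(2p)}\sqrt{\nu/N}$, which is absorbed in the first term of \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

This section is not needed for any of the upper bounds. Let $\cX=\{1,2,\dots\}$ and $\zeta\doteq\sum_jj^{-\alpha/p}$, and set
\[
K(j,l)=K_j\mathbf 1_{j=l},\qquad K_j\doteq j^{-(1-\alpha)/p},\qquad\P(X=j)=\pi_j\doteq j^{-\alpha/p}/\zeta .
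\]
The vectors $u_j\doteq\phi(j)/\sqrt{K_j}$ form an orthonormal basis of $\cH$. They are eigenvectors of $\Sigma$, with eigenvalues $\la_j=\pi_jK_j=j^{-1/p}/\zeta$. Since $e_j=\mathbf 1_{\{j\}}/\sqrt{\pi_j}$, Assumption~\ref{a:emb} holds with $\ka^2=\la_j^\alpha/\pi_j=\zeta^{1-\alpha}\ge1$. Let $f=u_1=\mathbf 1_{\{1\}}$, and let $Y$ be $f(X)$ plus an independent uniform sign. The remaining assumptions hold with $s=\gamma_s=c=1$, $R=\zeta^r$ and $Y_\infty=2$. Implicit constants below depend only on $p,\alpha,r$.

(i) Let $J\doteq\{j:\la^{-p}<j\le3\la^{-p}\}$, so that $1\notin J$ and $\la^{-p}\le|J|\le3\la^{-p}$. For $j\in J$ we have $\la\lesssim\la_j\le\la$ and $K_j\le\la^{1-\alpha}\le n\la$. If $n_j$ of the inputs equal $j$, then
\begin{equation}\label{eq:coord}
\langle\hat f,u_j\rangle=\frac{\sqrt{K_j}\sum_{l:\,x_l=j}y_l}{n_jK_j+n\la}.
\end{equation}
For $j\in J$ this has mean zero. Let $n_j'\sim\mathrm{Bin}(n-1,\pi_j)$. By size-biasing and Jensen's inequality,
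\[
\E\langle\hat f,u_j\rangle^2=\E\frac{n_jK_j}{(n_jK_j+n\la)^2}
=\E\frac{n\la_j}{((1+n_j')K_j+n\la)^2}\ge\frac{n\la_j}{(3n\la)^2}\gtrsim\frac1{n\la}.
\]
Let $Q$ be the projection onto the span of $\{u_j\}_{j\in J}$. Then $\E Q\hat f=0$ and $\E\|Q\hat f\|^2\gtrsim\nu$. Since $Qf_\la=0$, Lemma~\ref{lma:subg} gives $\E\|Q\hat f\|^4\lesssim\nu^2$. The operator $Q\hat CQ$ is the average of the i.i.d.\ centered terms $Q\hat f_i'\otimes Q\hat f_i$, so $W\doteq\|Q\hat CQ\|_{HS}$ satisfies
\[
\E W^2=\frac{(\E\|Q\hat f\|^2)^2}N\gtrsim\frac{\nu^2}N,\qquad
\E W^4\le\frac{3(\E\|Q\hat f\|^4)^2}{N^2}\lesssim\frac{\nu^4}{N^2}.
\]
The Paley--Zygmund inequality, $\P(W^2\ge\frac12\E W^2)\ge(\E W^2)^2/(4\E W^4)$, gives $\P(W\ge c_2\nu/\sqrt N)\ge c_2$ for some $c_2\in(0,\sqrt{\pi_1}/2]$. As $QC_N=0$, we have $\|\hat C-C_N\|_{HS}\ge W$.

(ii) Up to logarithms, $\nu$ is $n^{3/2}$ and $|J|$ is $n^{1/2}$. For large $n$, the event in part (i) therefore implies $\|\hat C\|\ge W/\sqrt{|J|}\ge n^{1/5}$. On the other hand, $\hat Cu_1=\frac1N\sum_i\hat f_i(1)\hat f_i'$, and $|\hat f_i(1)|\le2$ by \eqref{eq:coord}. Thus
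\[
\E\|\hat Cu_1\|^2\le4\|\E\hat f\|^2+\frac4N\E\|\hat f\|^2\lesssim1+\frac\nu N\lesssim1 .
\]
The top right singular vector satisfies $\|\hat C\|\,|\langle\hat v_1,u_1\rangle|\le\|\hat Cu_1\|$. By Markov's inequality, $|\hat v_1(1)|=|\langle\hat v_1,u_1\rangle|\le n^{-1/10}$ with probability at least $c_2-o(1)$. The estimator $\hat f_T$ is a multiple of $\hat v_1$, and comparing its ridge objective with that of $0$ gives $\la_*\|\hat f_T\|^2\le4$. So on this event $|\hat f_T(1)|\le1/2$ for large $n$, and $\cE_{\mu_T}(\hat f_T)\ge\sqrt{\pi_1}/2\ge c_2$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

Condition \eqref{eq:lam} says exactly that $\sqrt{\nu/N}\le\la^r$ and $\nu/\sqrt N\le\la^r$. The chosen $\la_*$ meets the hypothesis of Theorem~\ref{th:inf} and is at most $12\kappa^2\tau s/n_T$. The bound follows by combining Theorem~\ref{th:inf}, Proposition~\ref{prop:wedin} and Theorem~\ref{th:pre}.

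In regime A we have $\la\ge(nN)^{-1/(2r+1+p)}\ge n^{-1/(1+p)}$, so $\nu\le1$ and $\nu/\sqrt N\le\sqrt{\nu/N}\le\la^r$. In regime B we have $n\sqrt N\ge n^{(r+1+p)/\beta}$ and, as $\beta\le1+p$, also $nN\ge n^{(2r+1+p)/\beta}$. Both terms in \eqref{eq:lam} are then at most $n^{-1/\beta}$.\hfill$\square$

\section{Auxiliary Results}\label{sec:aux}

\begin{lemma}\label{lma:aux}
For a source task satisfying Assumptions~\ref{a:evd}--\ref{a:src}, put $z(x)\doteq\Sigma_\la^{-1/2}\phi(x)$, $\cN\doteq\Tr(\Sigma\Sigma_\la^{-1})$ and $F\doteq R\max\{1,\kappa^2\}$. Then $\|f\|\le F$, and
\[
\E\|z(X)\|^2=\cN\le D\la^{-p},\qquad\|z(X)\|^2\le\ka^2\la^{-\alpha}\ \text{ a.s.},\qquad
\|\Sigma_\la^{-\theta}f\|\le R\la^{r-\theta}\ \text{ for }\theta\ge r .
\]
\end{lemma}

\begin{proof}
The identity follows from linearity of the trace. If $p<1$, then $\cN\le\int_0^\infty\min\{1,ct^{-1/p}/\la\}\,dt=D\la^{-p}$. If $p=1$, then $\cN\le\Tr\Sigma/\la\le\kappa^2/\la$. Almost surely $\phi(X)$ is orthogonal to $\ker\Sigma$, and then $\|z(X)\|^2=\sum_j\frac{\la_j}{\la_j+\la}e_j^2(X)\le\sum_j(\la_j/\la)^\alpha e_j^2(X)$. The two claims about $f$ follow from $\|\Sigma\|\le\kappa^2$ and from $t^r(t+\la)^{-\theta}\le\la^{r-\theta}$ for $t\ge0$.
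\end{proof}

\section{Concentration Inequalities}\label{sec:conc}

The first inequality is Corollary 1 of \citet{ps}. We state it for uncentered moments, using $\E\|Z-\E Z\|^m\le2^m\E\|Z\|^m$.

\begin{theorem}[Bernstein's inequality in a Hilbert space]\label{th:bern}
Let $Z_1,\dots,Z_n$ be independent random vectors in a separable Hilbert space, with $\E\|Z_j\|^m\le\frac12m!\,\sigma^2B^{m-2}$ for all $j$ and all integers $m\ge2$. Then for $t>0$,
\[
\P\bigg(\Big\|\frac1n\sum_{j=1}^n(Z_j-\E Z_j)\Big\|\ge t\bigg)\le2\exp\Big(-\frac{nt^2}{8\sigma^2+4Bt}\Big).
\]
In particular, the hypothesis holds if $\|Z_j\|\le B$ and $\E\|Z_j\|^2\le\sigma^2$.
\end{theorem}

The next bound is proved by the method of \citet{hkz12}.

\begin{lemma}\label{lma:quad}
Under Assumption~\ref{a:bdd}, if a matrix $0\preceq G\preceq I$ depends only on $x_1,\dots,x_n$, then
\[
\E\Big[\exp\Big(\frac{\eps^\top G\eps}{4Y_\infty^2}\Big)\,\Big|\,x_1,\dots,x_n\Big]\le e^{\Tr G/2}.
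\]
\end{lemma}

\begin{proof}
Given the inputs, the $\eps_j$ are independent and centered, and each lies in an interval of length $2Y_\infty$. Hoeffding's lemma gives $\E e^{u^\top\eps}\le e^{Y_\infty^2u^\top u/2}$ for $u\in\R^n$. With an independent standard Gaussian vector $g\in\R^n$,
\[
\E\exp\Big(\frac{\eps^\top G\eps}{4Y_\infty^2}\Big)=\E\exp\Big(\frac{g^\top G^{1/2}\eps}{\sqrt2\,Y_\infty}\Big)\le\E e^{g^\top Gg/4}=\det(I-G/2)^{-1/2}\le e^{\Tr G/2},
\]
where the last step uses $1-t/2\ge e^{-t}$ on $[0,1]$.
\end{proof}

The last inequality \citep[Theorem 1.1 and Remark 5.3]{tropp} is used only for the target task, in dimension $s$.

\begin{theorem}[Matrix Chernoff bound]\label{th:chernoff}
Let $A_1,\dots,A_n$ be independent symmetric $s\times s$ matrices with $\E A_j=I$ and $0\preceq A_j\preceq MI$. For $\delta\in(0,1)$, we have $\frac1n\sum_jA_j\succeq(1-\delta)I$ with probability at least $1-s\,e^{-\delta^2n/(2M)}$.
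\end{theorem}

\end{document}
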